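# Forwardness Is Necessary: A Complexity Dichotomy for Conjunctive Query Entailment over $\mathcal{ALCH}$ TBoxes with Universal First-Order Axioms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We classify the extensions of $\mathcal{ALCH}$ by finitely many universal first-order sentences over concept and role names, used as axiom schemes that may be renamed and relativised to a concept. Over knowledge bases without role assertions, entailment of (unions of) conjunctive queries is ExpTime-complete if the sentences are preserved under forward unravelling, and 2ExpTime-hard otherwise. The criterion is decidable, and it shows that in this setting only locally-forward logics can be queried in ExpTime. Inverse roles, nominals, self-loops and transitivity all fall under one lower bound. For arbitrary ABoxes we prove the dichotomy for two classes of sentences: disjunctive rules with forest-shaped bodies, with the same criterion, and Datalog rules, with a stricter one.

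## 1 Preliminaries

**DLs.** Concepts of $\mathcal{ALCH}$ are built from concept names with $\neg$, $\sqcap$ and $\exists r.C$; the other connectives are abbreviations [BHLS17]. A *knowledge base* (KB) is a finite set of concept inclusions $C\sqsubseteq D$, role inclusions $r\sqsubseteq s$, concept assertions $C(\mathtt a)$ and role assertions $r(\mathtt a,\mathtt b)$. It contains at least one assertion. The logic $\mathcal{ALCH}b\mathcal Q$ also has concepts $({\ge}l\,\beta.C)$ and $({\le}l\,\beta.C)$, where $\beta$ is an intersection of role names and complemented role names, not all of them complemented.

**Forests.** A *structure* interprets concept and role names over a possibly empty domain. Substructures are always induced. The *type* of a pair of elements is the set of role names that contain it, and an *edge* is a pair of non-empty type. A structure is a *forest* if its edges form disjoint rooted trees, directed away from the roots. Every node counts as its own ancestor. The *meet* of two nodes is their lowest common ancestor. A pair $(u,v)$ is in *position* $(p,p')$ if $u$ lies $p$ steps and $v$ lies $p'$ steps below the meet. Thus the edges of a forest are its pairs in position $(0,1)$.

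**Morphisms.** A *homomorphism* preserves concept and role names. A *folding* is a homomorphism from a forest that

- reflects concept names,
- maps every edge to an edge of the same type, and
- is injective on the children of every node.

The *unravelling* of a structure is the forest of its finite directed walks, ordered by extension and labelled so that the map sending each walk to its end is a folding.

**Queries.** A *conjunctive query* (CQ) is an existentially closed conjunction of atoms $A(x)$ and $r(x,y)$. A UCQ is a disjunction of CQs. We write $r^l(x,y)$ for an $r$-path of length $l$ with fresh inner variables. A *countermodel* for a KB $\mathcal K$ and a query $q$ is a model of $\mathcal K$ in which $q$ is false. If there is none, then $\mathcal K$ *entails* $q$, written $\mathcal K\models q$. If there is no finite one, then $\mathcal K$ *finitely entails* $q$.

**Axiom schemes.** A *scheme* is a sentence $\psi=\forall x_1\dots x_k\,\chi$, where $k\ge1$ and $\chi$ is a quantifier-free formula over concept names, role names and equality. An *instance* $\alpha=(\psi,\rho,S)$ consists of a scheme, a renaming $\rho$ of its symbols (not necessarily injective), and a concept name $S$, called the *scope*. For an interpretation $\mathcal I$, the structure $\mathcal I^\alpha$ has domain $S^{\mathcal I}$ and interprets each symbol $X$ of $\psi$ as the restriction of $\rho(X)^{\mathcal I}$. We say that $\mathcal I$ satisfies $\alpha$ if $\mathcal I^\alpha\models\psi$.

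For a finite set $\Psi$ of schemes, the logic $\mathcal{ALCH}(\Psi)$ allows instances of members of $\Psi$ as further axioms. The set $\Psi$ is fixed and is not part of the input. We often use the fact that substructures of models of a scheme are again models. The table lists familiar examples; its last column refers to Definition 2.1.

| Feature | Scheme | Forward |
|---|---|---|
| functionality | $r(x,y)\wedge r(x,z)\to y=z$ | yes |
| inverse functionality | $r(x,z)\wedge r(y,z)\to x=y$ | yes |
| role union | $r(x,y)\to s(x,y)\vee s'(x,y)$ | yes |
| inverse roles | $r(x,y)\to s(y,x)$ | no |
| self-loops | $A(x)\to r(x,x)$ | no |
| nominals | $A(x)\wedge A(y)\to x=y$ | no |
| transitivity | $r(x,y)\wedge r(y,z)\to r(x,z)$ | no |
| concept products | $A(x)\wedge B(y)\to r(x,y)$ | no |

**Decision problems.** We study the combined complexity of (finite) CQ and UCQ entailment. These problems are ExpTime-hard for $\mathcal{ALC}$ with a single concept assertion, because satisfiability is [BHLS17]. Lutz proved a matching upper bound for CQs in $\mathcal{ALCHQ}$ [Lut08]. Bednarczyk generalised his method to all *locally-forward* logics with ExpTime satisfiability [Bed21], and Bednarczyk and Rudolph developed it further [BR23].

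On the other side, CQ entailment is 2ExpTime-hard with inverse roles [Lut07], with transitivity and role inclusions [ELOS09], with nominals [NOS16], with self-loops [BR22], and with transitivity alone [IJMM25]. Each of these proofs is tailored to its feature. They suggest a dichotomy, but do not show that every departure from forwardness causes hardness. A classification in this spirit is known for modal satisfiability: over frames defined by universal Horn sentences, it is in NP or PSpace-hard [HS08].

Our upper bounds use two published results.

**Fact 1.1.** For $\mathcal{ALCH}b\mathcal Q$, UCQ entailment is in ExpTime [Bed21, BR23] and coincides with finite UCQ entailment [BK22].

## 2 Query entailment in $\mathcal{ALCH}(\Psi)$

We begin with the precise meaning of preservation under forward unravelling.

**Definition 2.1 (forward schemes).** A scheme $\psi$ is *forward* if every forest that has a folding into a model of $\psi$ is itself a model of $\psi$.

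A violation of a scheme with $k$ variables involves at most $k$ elements, and restrictions of foldings are foldings. It therefore suffices to inspect forests and models with at most $k$ elements, so forwardness is decidable.

For KBs with role assertions we consider two classes of schemes. A *rule* has a conjunction of concept and role atoms as its *body*. Its *head* is a possibly empty disjunction of concept atoms, role atoms and equalities.

**Definition 2.2.** A *forest scheme* is a conjunction of rules whose bodies, read as structures on all variables of the rule, are forests. A *Datalog scheme* is a conjunction of rules whose heads are single concept or role atoms.

Forest-shaped bodies are familiar from description logic rules [KRH08]. For Datalog schemes, the criterion uses a variant of the critical instance [Mar09]. Let $U$ be the directed graph on the words $\mathbb N^*$ that has an edge from each word to each of its one-letter extensions, and a loop at the root $\varepsilon$. To *flatten* a rule with a role atom as its head, delete its concept atoms and replace every role name by the edge relation.

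**Definition 2.3 (shallow sets).** Let $\Psi$ consist of Datalog schemes, and let $U^+$ be the closure of $U$ under the flattened rules of $\Psi$. The set $\Psi$ is *shallow* if there is a $D\ge1$ such that every edge of $U^+$ outside $U$ joins words of length at most $D$.

A homomorphism from $U$ to a graph closed under the flattened rules is also a homomorphism from $U^+$. In particular, endomorphisms of $U$ are endomorphisms of $U^+$.

**Example 2.4.** The rules $r(x,x)\wedge s(x,y)\to s'(y,x)$ and $r(x,x)\wedge s(x,y)\to s'(y,y)$ are both forward, since forests have no loops. The first is shallow. The second spreads the loop over all of $U$, so it is not.

### 2.1 An informal explanation of the proof

Steps I and II give the upper bounds. In the easy cases, a countermodel can be chosen to be a forest attached to a small core. On such interpretations, schemes can be replaced by counting concepts, and Fact 1.1 applies.

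For the lower bounds we follow the plan of Lutz [Lut07]. A TBox generates a tree that encodes a run of an alternating Turing machine, and the query detects wrongly copied tape symbols (Step III). The query must test whether two distant nodes agree on each of $n$ bits. Step IV shows that this is possible as soon as we can force edges between the pairs in any one position other than $(0,1)$, or connect many nodes to a common element. The comparison of path lengths in that step is in the spirit of [ELOS09], and the use of a common element is in the spirit of [NOS16].

The main difficulty is to obtain such edges from an arbitrary scheme that is not forward. The scheme may allow many repairs of a violation, it may merge elements, and it may forbid using the same repair twice. In Step V we select a minimal repair, so that a TBox can exclude all the others. We then show that either this repair can be repeated freely, or the obstacle to repeating it forces a connection between different trees. Step VI turns both outcomes into the edges needed in Step IV.

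### 2.2 Step I: Forest countermodels

A *cored forest* is an interpretation $\mathcal J$ with a finite set of elements, the *core*, that contains all named elements. We require that deleting the edges inside the core leaves a forest $\mathcal J^\circ$ in which every core element is a root. We call $\mathcal J$ *rich* if the subtree at each non-core element is isomorphic to infinitely many connected components of $\mathcal J$ that avoid the core.

**Lemma 2.5.** If the unravelling of a structure satisfies a forest scheme, then so does the structure.

*Proof.* A match of a forest-shaped body lifts, from the roots downwards, to the unravelling. Some head atom holds there. The map sending each walk to its end preserves that atom. ∎

Our upper bounds hold under any of three hypotheses.

- **(H1)** All schemes in $\Psi$ are forward, and $\mathcal K$ has no role assertions.
- **(H2)** All schemes in $\Psi$ are forward forest schemes.
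- **(H3)** $\Psi$ is a shallow set of Datalog schemes.

**Lemma 2.6.** Assume (H1), (H2) or (H3), and let $q$ be a UCQ. If $\mathcal K\not\models q$, then some countermodel is a rich cored forest whose core has size polynomial in $|\mathcal K|$.

*Proof.* Take a countable countermodel $\mathcal I$ in which all symbols outside $\mathcal K$ are empty. Let $N$ be the set of elements named in $\mathcal K$. For each element $d$, fix one witness for each subconcept $\exists r.C$ of $\mathcal K$ that holds at $d$. Let $T_d$ be the part of the unravelling consisting of the walks that start at $d$ and always move to a chosen witness. Let $\mathcal I^\omega$ consist of countably infinitely many copies of every $T_d$, and let $\mathsf{end}\colon\mathcal I^\omega\to\mathcal I$ be its folding. Identify each $d\in N$ with the root of the first copy of $T_d$, and interpret individual names accordingly.

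Each $\mathcal J$ defined below has two properties. First, $\mathsf{end}$ preserves and reflects concept names and keeps the type of every edge. Second, each element $u$ has a successor over every witness chosen for $\mathsf{end}(u)$. By induction, $u$ and $\mathsf{end}(u)$ satisfy the same subconcepts of $\mathcal K$. Hence $\mathcal J$ satisfies the inclusions and concept assertions of $\mathcal K$, and it does not satisfy $q$. Richness comes from the spare copies of the trees $T_d$. It remains to check role assertions and instances.

Under (H1), take $\mathcal J=\mathcal I^\omega$ with core $N$. For each instance $\alpha$, the forest $\mathcal J^\alpha$ folds into $\mathcal I^\alpha$, so forwardness applies.

Under (H2), modify $\mathcal I^\omega$ as follows. Below each $d\in N$, delete the subtrees at the children that lie over elements of $N$. Then add all edges of $\mathcal I$ inside $N$, so that the role assertions hold. The core is $N$. The map $\mathsf{end}$ is injective on the successors of every element, so the unravelling of $\mathcal J^\alpha$ folds into $\mathcal I^\alpha$. By forwardness and Lemma 2.5, $\mathcal J$ satisfies $\alpha$.

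Under (H3), choose a map $\eta\colon\mathcal I^\omega\to U$ that sends $N$ to $\varepsilon$, sends all other nodes injectively to non-empty words, and sends children to children. Let it send the roots outside $N$ to words longer than $D$ whose parents are not in its image. Obtain $\mathcal J$ from $\mathcal I^\omega$ by putting
$$(u,v)\in r^{\mathcal J}\iff(\mathsf{end}(u),\mathsf{end}(v))\in r^{\mathcal I}\ \text{ and }\ (\eta(u),\eta(v))\text{ is an edge of }U^+ .$$
The role assertions hold because $\varepsilon$ has a loop. A match of a rule body in $\mathcal J^\alpha$ gives a match in $\mathcal I^\alpha$ and a match of the flattened body in $U^+$. Hence the head holds in $\mathcal J^\alpha$.

As the core take the polynomially many nodes $u$ with $|\eta(u)|\le D$. An edge with an endpoint outside the core is sent to an edge of $U$ between non-empty words. By the choice of $\eta$, it is an edge of $\mathcal I^\omega$. So $\mathcal J$ is a cored forest. ∎

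### 2.3 Step II: Replacing schemes by counting

Let $k$ bound the number of variables of the schemes in $\Psi$. For an instance $\alpha$, an *$\alpha$-tree* is a tree with at most $k$ nodes over the symbols of its scheme. Up to isomorphism, there are only constantly many $\alpha$-trees.

**Definition 2.7 (profiles).** A *profile* $P$ for $\mathcal K$ consists of a finite interpretation $G$ of the symbols of $\mathcal K$ and, for each instance $\alpha\in\mathcal K$, sets $\mathcal T_\alpha$ and $\mathcal T_{\alpha,d}$ ($d\in G$) of $\alpha$-trees.

- A cored forest $\mathcal J$ *fits* $P$ if its core induces $G$ and every $\alpha$-tree occurring as a substructure of $(\mathcal J^\circ)^\alpha$ is listed. It must belong to $\mathcal T_{\alpha,d}$ if its root is the core element $d$, and to $\mathcal T_\alpha$ if its root is outside the core.
- An *$\alpha$-assembly* is obtained from a substructure of $G^\alpha$ by attaching to each element $d$ a tree from $\mathcal T_{\alpha,d}$, with $d$ replacing the root, and adding disjoint copies of trees from $\mathcal T_\alpha$.
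- $P$ is *safe* if, for every $\alpha$, each $\alpha$-assembly with at most $k$ elements satisfies the scheme of $\alpha$.

**Lemma 2.8.** A cored forest that fits a safe profile satisfies all instances in $\mathcal K$. Conversely, a rich cored forest that satisfies them fits a safe profile.

*Proof.* Take a substructure of $\mathcal J^\alpha$ with at most $k$ elements. Splitting it into its components in $(\mathcal J^\circ)^\alpha$ shows that it is an $\alpha$-assembly. This proves the first claim.

For the second, list exactly the trees that occur. Then every $\alpha$-assembly embeds in $\mathcal J^\alpha$. Indeed, trees at different core elements lie in different components of $\mathcal J^\circ$. By richness, the remaining trees can be placed in pairwise different components that avoid the core. ∎

**Lemma 2.9.** From $\mathcal K$ and $P$ one can compute in polynomial time an $\mathcal{ALCH}b\mathcal Q$-KB $\mathcal K_P$ with the following property. For every UCQ $q$ not mentioning the fresh symbols of $\mathcal K_P$, we have $\mathcal K_P\not\models q$ iff some cored forest fits $P$, satisfies the $\mathcal{ALCH}$ axioms of $\mathcal K$, and falsifies $q$.

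*Proof.* Use the elements of $G$ as individual names, and force them to be distinct with fresh disjoint concept names. Include the $\mathcal{ALCH}$ axioms of $\mathcal K$, with each individual name replaced by its value in $G$. Assert all concept literals and all role atoms that hold in $G$. Take a fresh concept name $\mathrm{Core}$. For each $d\in G$ and each role name $r$ of $\mathcal K$, add
$$\mathrm{Core}(d),\qquad({\le}l_{d,r}\,r.\mathrm{Core})(d),\qquad\neg\mathrm{Core}\sqsubseteq\forall r.\neg\mathrm{Core},$$
where $l_{d,r}$ is the number of $r$-successors of $d$ in $G$.

For an instance $\alpha$ with scope $S$ and an $\alpha$-tree $\tau$, define $E_{\alpha,\tau}$ recursively. It is the conjunction of $S$, the renamed concept literals of the root of $\tau$, and all concepts
$$\Big({\ge}|X|\ \beta_\Gamma.\big(\neg\mathrm{Core}\sqcap\textstyle\bigsqcup_{x\in X}E_{\alpha,\tau_x}\big)\Big).$$
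Here $X$ ranges over the non-empty sets of children of the root whose incoming edges have a common type $\Gamma$. The tree $\tau_x$ is the subtree at $x$, and $\beta_\Gamma$ expresses that a pair has type exactly $\Gamma$ under the renaming. Consider a cored forest in which $\mathrm{Core}$ denotes the core. By Hall's marriage theorem, $E_{\alpha,\tau}$ holds exactly at the roots of the occurrences of $\tau$ in $(\mathcal J^\circ)^\alpha$. We complete $\mathcal K_P$ with $(\neg E_{\alpha,\tau})(d)$ for $\tau\notin\mathcal T_{\alpha,d}$, and with $\neg\mathrm{Core}\sqsubseteq\neg E_{\alpha,\tau}$ for $\tau\notin\mathcal T_\alpha$.

A cored forest as in the statement expands to a countermodel for $\mathcal K_P$ and $q$. Conversely, take such a countermodel, with all symbols outside $\mathcal K_P$ empty. Its named elements induce $G$ and have no other successors in $\mathrm{Core}$. Keep these elements, and attach to each $d\in G$ the unravelled walks from $d$ whose second element is outside $\mathrm{Core}$. The result is a cored forest whose core is $\mathrm{Core}$. The map to the ends of walks is a type-preserving bijection on the successors of each element, so it preserves all $\mathcal{ALCH}b\mathcal Q$ concepts. The cored forest therefore satisfies $\mathcal K_P$, fits $P$ and falsifies $q$. ∎

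**Corollary 2.10.** Under (H1), (H2) or (H3), UCQ entailment is in ExpTime. Under (H2), it coincides with finite UCQ entailment.

*Proof.* By Lemmas 2.6, 2.8 and 2.9, $\mathcal K\not\models q$ iff $\mathcal K_P\not\models q$ for some safe profile $P$ of polynomial size. There are exponentially many profiles of that size. Safety can be checked in polynomial time because $k$ is fixed, and each entailment test takes exponential time by Fact 1.1.

Now assume (H2), and let $\mathcal K_P\not\models q$ with $P$ safe. Fact 1.1 gives a finite countermodel $\mathcal I$ for $\mathcal K_P$ and $q$. We may assume that all its elements are reachable from named ones. The cored forest $\mathcal J$ built from $\mathcal I$ in Lemma 2.9 satisfies every instance $\alpha$. It maps onto $\mathcal I$, bijectively on successors, so the unravelling of $\mathcal I^\alpha$ folds into $\mathcal J^\alpha$. By forwardness and Lemma 2.5, $\mathcal I$ satisfies $\alpha$. Hence $\mathcal I$ is a finite countermodel for $\mathcal K$ and $q$. ∎

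### 2.4 Step III: Skeletons

Our lower bounds start from an alternating Turing machine and a number $n\ge2$ in unary. The machine has tape alphabet $\{0,1\}$ and starts on square $0$ of an all-zero tape with $2^{n-1}$ squares. It never leaves this tape, and all its computations halt. It has two transitions for each non-halting state and scanned symbol. Deciding whether it accepts is 2ExpTime-hard [CKS81].

Fix a constant $c\ge2$, which will depend only on $\Psi$, and put $m=n+c+1$. A *skeleton* is a labelled tree whose nodes are words. Its *public* nodes are words over $\{0,1\}$, arranged as follows.

1. A path of length $c$ leads from the root to the first *hub*. Every hub stores a non-rejecting state, a head position and a scanned symbol. The first hub has the initial state and position $0$. Every other hub also stores the previous head position and the symbol written there.
2. If a hub is not accepting, a path of length $c-1$ leaves it through child $1$. The children of the last node of this path are hubs. For a universal state there are two, with data updated by the two transitions. For an existential state there is one, updated by either transition.
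3. Child $0$ of a hub is the root of a full binary tree of height $n-1$. Each leaf of this tree, a *tape node*, stores its address and a symbol. At the head position, the symbol is the scanned one. At the previous head position, it is the written one. For the first hub, it is always $0$.
4. From a tape node with address $\bar a$ and symbol $\sigma$, a path of length $c+1$ leads to an *out-cell*, whose $n$ *bits* are $(\bar a,\sigma)$. The tape node has a second child, an *in-cell* with bits $(\bar a,1-\sigma)$, unless its hub is the first one or $\bar a$ is the previous head position.

The remaining nodes are *private*. For each $j=(i,b)\in\{1,\dots,n\}\times\{0,1\}$, take two new letters $\gamma_j$ and $\gamma'_j$. The *$j$-private* nodes below a public node $s$ are the words $sw$, where $w$ is a non-empty word over $\{\gamma_j,\gamma_j'\}$ of length at most $c$. They are present if $s$ is not a cell, or if $s$ is a cell whose $i$-th bit is $b$. The *region* $R_j$ consists of the public and the $j$-private nodes. Equivalently, it consists of the root and the nodes whose last letter is in $\Sigma_j=\{0,1,\gamma_j,\gamma'_j\}$.

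A *clash* is a pair of an out-cell and an in-cell with the same $m$-th ancestor and the same bits.

**Lemma 2.11.** Every cell has depth at least $m+c$ and congruent to $m$ modulo $c$. The machine accepts iff some skeleton has no clash, and every skeleton without a clash is finite.

*Proof.* The $m$-th ancestor of an out-cell is its own hub, and that of an in-cell is the preceding hub. The depths of hubs are positive multiples of $c$, which gives the first claim.

There is no clash iff each hub has the same tape as its predecessor outside the previous head position. In that case, induction from the first hub shows that the hubs form a run without rejecting states. Such a run is finite and accepting. Conversely, an accepting run yields a skeleton without a clash. ∎

We now axiomatise skeletons. The label of a node records its place in the description above, the data of the nearest hub above it, and the address bits and symbol determined so far. This takes polynomially many bits, which we treat as concept names $B_1,B_2,\dots$. Two of them, $\mathrm{Out}$ and $\mathrm{In}$, mark the cells.

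All conditions on skeletons concern only a node and its parent. They are expressed by Boolean concepts of polynomial size:

- $\mathrm{init}$ describes the label of the root;
- $\mathrm{has}_\delta$ says that the node has a child with last letter $\delta$;
- $\mathrm{step}_\delta$ relates the label of that child to a copy $B'_1,B'_2,\dots$ of its parent's label.

The *kind* of a node $s$ consists of $|s|\bmod c$ and the last $\min(|s|,c)$ letters of $s$. There are polynomially many kinds. Write $\kappa_0$ for the kind of the root, and $\kappa\delta$ for the kind of the $\delta$-child of a node of kind $\kappa$. The KB $\mathcal K_{\rm sk}$ consists of the following axioms, for all $\kappa$, $\delta$ and $l$:
$$\mathrm{Kd}_{\kappa_0}(\mathtt a),\qquad \mathrm{Kd}_{\kappa_0}\sqsubseteq\mathrm{init},\qquad \mathrm{Kd}_\kappa\sqcap\mathrm{has}_\delta\sqsubseteq\exists e_{\kappa\delta}.(\mathrm{Kd}_{\kappa\delta}\sqcap\mathrm{step}_\delta),$$
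$$e_\kappa\sqsubseteq e,\qquad B_l\sqsubseteq\forall e.B'_l,\qquad\neg B_l\sqsubseteq\forall e.\neg B'_l .$$

Every skeleton is a model of $\mathcal K_{\rm sk}$, where $\mathrm{Kd}_\kappa$ denotes the nodes of kind $\kappa$, the role $e_\kappa$ denotes the edges entering them, and $e$ denotes all edges. Conversely, choose witnesses in any model of $\mathcal K_{\rm sk}$, starting from $\mathtt a$. This produces a skeleton and a homomorphism $g$ from it to the model that sends the root to $\mathtt a$. We call any such $g$ a *trace*.

### 2.5 Step IV: Wirings

The next definition states what the reduction needs from the schemes.

**Definition 2.12 (wirings).** A *wiring* consists of a choice of $c$ and polynomial-time computable sets $\mathcal W_j$ of $\mathcal{ALCH}(\Psi)$ axioms, each with a fresh role name $t_j$ and a fresh concept name $O_j$. Put $\mathcal W=\mathcal K_{\rm sk}\cup\bigcup_j\mathcal W_j$. We require (W), and one of (L) and (G).

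- **(W)** Every finite skeleton extends to a finite model of $\mathcal W$ by adding pairwise disjoint sets $N_j$ of new elements and interpreting the symbols outside $\mathcal K_{\rm sk}$. In this model, $O_j\subseteq N_j$ and $t_j\subseteq(R_j\cup N_j)^2$.
- **(L)** There is a fixed position $(p,p')\ne(0,1)$, with $p+p'+2\le c$, such that the following holds for every trace $g$ in a model of $\mathcal W$. If $u,v\in R_j$ are in position $(p,p')$ and their meet has depth at least $c$, then $(g(u),g(v))\in t_j$.
- **(G)** There is a fixed $\ell\ge1$ such that the following holds for every trace $g$ in a model of $\mathcal W$. For each $j$ there is an element $o$ such that, for every $j$-private node $u$, a $t_j$-path of length $\ell$ leads from $g(u)$ to $o$, with all vertices after the first in $O_j$. We also allow the variant in which all these paths are reversed.

**Lemma 2.13.** If there is a wiring, then CQ entailment and finite CQ entailment in $\mathcal{ALCH}(\Psi)$ are 2ExpTime-hard. The reduction uses no assertions besides those of $\mathcal W$.

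*Proof.* Obtain $\mathcal K$ from $\mathcal W$ by adding $e\sqsubseteq t$ and all $t_j\sqsubseteq t$, for a fresh role name $t$. For each $j=(i,b)$, also add $O_j\sqsubseteq V_i$, and $\mathrm{Kd}_\kappa\sqsubseteq V_i$ for all kinds $\kappa$ of $j$-private nodes. The query is
$$q\;=\;\mathrm{Out}(x)\wedge\mathrm{In}(y)\wedge e^m(z_0,x)\wedge e^m(z_0,y)\wedge\bigwedge_{i=1}^n\big(\theta_i(x,z_i)\wedge\theta_i(y,z_i)\big).$$
The CQs $\theta_i$ are defined below, and each of their occurrences has its own auxiliary variables.

The *intended model* of a finite skeleton is the model given by (W), with the added symbols interpreted minimally. In it, each element of $V_i$ has a unique *side* $b$: it is $(i,b)$-private or belongs to $N_{(i,b)}$. Condition (W) and the shape of skeletons give:

$(\dagger)$ A $t$-edge between two elements of $V_i$ preserves the side. If an element of $V_i$ is reachable from a cell by $e$-edges, then its side is the $i$-th bit of that cell.

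We choose $\theta_i$ so that two properties hold.

- *Soundness.* If cells $x$ and $y$ of an intended model satisfy $\theta_i(x,z)\wedge\theta_i(y,z)$ for some $z$, then they have the same $i$-th bit.
- *Completeness.* If $g$ is a trace in a model of $\mathcal K$ and $x$ is a cell, then $\theta_i(g(x),z)$ holds for some $z$ that depends only on $g$, the $m$-th ancestor of $x$, and the $i$-th bit of $x$.

In the three cases below, $b$ is the $i$-th bit of $x$, and $j=(i,b)$.

*Case 1: (G) holds.* Let $\theta_i(x,z)$ consist of $e(x,x')$ and a $t$-path of length $\ell$ from $x'$ to $z$, with all vertices in $V_i$. In the reversed variant, reverse the path. By $(\dagger)$, the side of $z$ is $b$, which gives soundness. For completeness, take $x'=g(x\gamma_j)$ and $z=o$.

*Case 2: (L) holds with $p'=p+1$.* Then $p\ge1$. Let $\theta_i(x,z)$ consist of $e^p(x,x')$ and a $t$-path of length $m$ from $z$ to $x'$, with all vertices in $V_i$. Soundness again follows from $(\dagger)$.

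For completeness, let $s_0,\dots,s_m=x$ be the path from the $m$-th ancestor of $x$. All nodes $s_l\gamma_j^{\,p}$ exist. Consecutive ones are in position $(p,p+1)$, and their meet has depth at least $c$ by Lemma 2.11. By (L), their images form the required path, with $z=g(s_0\gamma_j^{\,p})$.

*Case 3: (L) holds with $p'\neq p+1$.* Put $d_0=p'+1$ and $d_1=p+2$. These are different numbers in $\{1,\dots,c\}$. Take a fresh concept name $Q_i$. For both $b'\in\{0,1\}$, add $\mathrm{Kd}_\kappa\sqsubseteq Q_i$ for the kinds of $(i,b')$-private nodes whose depth is congruent to $m+d_{b'}$ modulo $c$. Let
$$\theta_i(x,z)\;=\;e^{p'+2}(x,x')\wedge V_i(x')\wedge t(x'',x')\wedge Q_i(x'')\wedge e^{m+c}(z,x'').$$
In an intended model, $(\dagger)$ shows that $x''$ has side $b$. So the depth of $z$ is congruent to $m+d_b$ modulo $c$, and it determines $b$. This gives soundness.

For completeness, put $v=x\gamma_j^{\,2+p'}$. If $b=0$, let $u$ be the parent of $v$. If $b=1$, let $u=x\gamma_j^{\,2}(\gamma'_j)^p$, so that $(u,v)$ is in position $(p,p')$. In both cases, $u$ lies $d_b$ steps below $x$, and $(g(u),g(v))\in t$. Take $x'=g(v)$ and $x''=g(u)$. Let $z$ be the image of the $(m+c-d_b)$-th ancestor of $x$. This node exists by Lemma 2.11, and it is an ancestor of the $m$-th one.

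Suppose that the machine accepts. Then some finite skeleton has no clash, and by soundness its intended model is a finite countermodel. Suppose that it rejects. Then every model of $\mathcal K$ contains the trace of a skeleton with a clash, and by completeness it satisfies $q$. ∎

### 2.6 Step V: Tight foldings

Fix a scheme $\psi$ that is not forward.

**Definition 2.14.** A surjective folding $h\colon F\to M$ from a finite forest to a model of $\psi$ is *tight* if the following holds. Whenever $h=h''\circ h'$, where $h'$ is a surjective homomorphism onto a model of $\psi$ and $h''$ is a homomorphism, the map $h''$ is an isomorphism.

**Lemma 2.15.** Every surjective folding $h$ from a finite forest to a model of $\psi$ factors as $h''\circ h'$, where $h'$ is tight and $h''$ is a homomorphism.

*Proof.* In any factorisation as in Definition 2.14, the map $h'$ is a folding because $h$ is. Let the *weight* of $h'$ be the number of pairs $(f,f')$ with $h'(f)=h'(f')$, plus the number of triples $(r,f,f')$ with $(h'(f),h'(f'))\in r$. Choose a factorisation of least weight. Factoring $h'$ further cannot increase the weight, so it leaves both sets unchanged. The second factor is then bijective and reflects role names. It reflects concept names because $h'$ does. ∎

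For a folding $h\colon F\to M$, a *link* is a pair $(u,v)$ that is not an edge of $F$ although $(h(u),h(v))$ is an edge of $M$. A *bridge* is a pair $(u,v)$ from different trees of $F$ that is a link or satisfies $h(u)=h(v)$. We write $l\cdot M$ for the disjoint union of $l$ copies of $M$.

**Lemma 2.16.** There is a tight folding $h\colon F\to M$ for which one of the following holds.

1. $h$ has a bridge.
2. $F=F_0\uplus F_1$ for a tree $F_1$, and $M=M_0\uplus M_1$ with $M_i=h(F_i)$. For every $l\ge0$, the structure $M_0\uplus l\cdot M_1$ satisfies $\psi$. Moreover, $F_1$ contains a link $(u,v)$ such that $h$ is injective on the set $Y$ of all ancestors of $u$ or $v$.

*Proof.* Suppose that no tight folding has a bridge. Since $\psi$ is not forward, some finite forest $F\not\models\psi$ folds onto a model of $\psi$. By Lemma 2.15, there is a tight folding $h\colon F\to M$. As it has no bridge, $M$ is the disjoint union of the images of the trees of $F$. Since $F\not\cong M$, some tree $F_1$ is not mapped isomorphically onto its image. Let $F_0$ be the rest of $F$.

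Let $l\ge1$. Applying $h$ to each copy folds $F_0\uplus l\cdot F_1$ onto $M$. Factor this folding as $h''\circ h'$, with $h'$ tight and onto a model $M'$. For each copy of $F_1$, restrict $h'$ to that copy together with $F_0$. The image is a substructure of $M'$, hence a model of $\psi$, and $h$ factors through it. Since $h$ is tight, $h''$ maps this image isomorphically onto $M$. As $h'$ has no bridge, it follows that $M'\cong M_0\uplus l\cdot M_1$. So this structure satisfies $\psi$. The case $l=0$ follows by taking a substructure.

It remains to find the link. If $h$ is injective on $F_1$, then $F_1$ has a link by its choice, and any link will do. Otherwise, choose distinct $f,f'\in F_1$ with $h(f)=h(f')$ such that the set $Z$ of all ancestors of $f$ or $f'$ is as small as possible. We may assume that $f'$ is not an ancestor of $f$. Let $u$ be the parent of $f'$, and let $v=f$. Then $(h(u),h(v))$ is an edge. The pair $(u,v)$ is not an edge, because $h$ is injective on the children of $u$. Finally, $Y=Z\setminus\{f'\}$, so $h$ is injective on $Y$ by the minimality of $Z$. ∎

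Fix such an $h$. For an index $\lambda$, the *device* $\mathcal D_\lambda$ uses the following fresh symbols: a copy $X_\lambda$ of each symbol $X$ of $\psi$, a scope $S_\lambda$, concept names $C_{\lambda,d}$ for $d\in M$, and role names $e_{\lambda,d,d'}$ for the edges of $M$. Its axioms are:

- **(D1)** the instance of $\psi$ with renaming $X\mapsto X_\lambda$ and scope $S_\lambda$;
- **(D2)** $C_{\lambda,d}\sqsubseteq S_\lambda$, and $C_{\lambda,d}\sqcap C_{\lambda,d'}\sqsubseteq\bot$ for $d\ne d'$;
- **(D3)** $C_{\lambda,d}\sqsubseteq A_\lambda$ if $d\in A^M$, and $C_{\lambda,d}\sqsubseteq\neg A_\lambda$ otherwise;
- **(D4)** $e_{\lambda,d,d'}\sqsubseteq r_\lambda$ if $(d,d')\in r^M$, and $C_{\lambda,d}\sqsubseteq\forall r_\lambda.\neg C_{\lambda,d'}$ otherwise;
- **(D5)** $C_{\lambda,d}\sqsubseteq\exists e_{\lambda,d,d'}.C_{\lambda,d'}$ for each edge $(d,d')$ of $M$.

A *$\lambda$-copy* of $M$, $M_0$ or $M_1$ is a copy lying inside $S_\lambda$ on which $X_\lambda$ denotes $X$, the concept $C_{\lambda,d}$ denotes the element $d$, and $e_{\lambda,d,d'}$ denotes the edge $(d,d')$. Suppose that the symbols of $\mathcal D_\lambda$ are interpreted by pairwise disjoint $\lambda$-copies and are empty elsewhere. Then (D2)–(D5) hold. Axiom (D1) holds provided that the disjoint union of the copies satisfies $\psi$.

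A *placement* of an ancestor-closed subset of $F$ in a model of $\mathcal D_\lambda$ is a map $\pi$ with $\pi(f)\in C_{\lambda,h(f)}$ that sends each edge $(f,f')$ into $e_{\lambda,h(f),h(f')}$. By (D5), a placement extends to every tree of $F$ that it meets.

**Lemma 2.17.** Let $\pi$ be a placement of $F$ in a model of $\mathcal D_\lambda$. If $h(f)=h(f')$, then $\pi(f)=\pi(f')$. If $(h(f),h(f'))\in r^M$, then $(\pi(f),\pi(f'))\in r_\lambda$.

*Proof.* Let $M'$ be the structure that the symbols $X_\lambda$ induce on $\pi(F)$. By (D1) and (D2), it is a model of $\psi$. By (D3) and (D4), the map $\pi\colon F\to M'$ is a surjective homomorphism. The map $\pi(f)\mapsto h(f)$ is well defined by (D2), and it is a homomorphism $M'\to M$ by (D3) and (D4). Since $h$ is tight, it is an isomorphism. ∎

### 2.7 Step VI: Constructing wirings

**Lemma 2.18.** If some scheme in $\Psi$ is not forward, then there is a wiring in which the sets $\mathcal W_j$ contain no assertions.

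*Proof.* Take $h\colon F\to M$ from Lemma 2.16, and put $c=2|F|+2$. In the first case of that lemma, let $(u,v)$ be a bridge, let $F_1$ be the tree containing $u$, and let $F_0$ be the rest of $F$. In both cases, every device $\mathcal D_\lambda$ below comes with the axioms $\mathrm{Kd}_{\kappa_0}\sqsubseteq\exists\mathit{aux}_\lambda.C_{\lambda,h(f)}$, for a fresh role name $\mathit{aux}_\lambda$ and all roots $f$ of $F_0$. These guarantee a placement of $F_0$ in every model.

*The first case.* We use one device for each $j$, with index $j$. Let $f_1$ be the root of $F_1$. Besides the device, $\mathcal W_j$ contains all axioms $r_j\sqsubseteq t_j$ and $C_{j,d}\sqsubseteq O_j$, as well as
$$\mathrm{Kd}_\kappa\sqsubseteq\exists t_j.C_{j,h(f_1)}\qquad\text{for the kinds }\kappa\text{ of }j\text{-private nodes.}$$
For (W), let $N_j$ be a single $j$-copy of $M$, and let all the required $t_j$-edges and $\mathit{aux}_j$-edges point into it.

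For (G), take a trace $g$ in a model. Fix one placement $\pi_0$ of $F_0$, and put $o=\pi_0(v)$. For any $j$-private node $s$, some $t_j$-successor of $g(s)$ is the root of a placement $\pi_1$ of $F_1$. Apply Lemma 2.17 to $\pi_0\cup\pi_1$. If $h(u)=h(v)$, we get $\pi_1(u)=o$. Otherwise we get a $t_j$-edge from $\pi_1(u)$ to $o$. So (G) holds, with $\ell$ equal to the depth of $u$ plus one or plus two, respectively.

*The second case.* Let $(p,p')$ be the position of the link $(u,v)$. We lay the tree $Y$ on the region $R_j$ in all possible ways, and use enough devices to separate overlapping copies.

The indices are the triples $\lambda=(j,\nu,\iota)$, where $0\le\nu<c$ and $\iota\colon Y\to\Sigma_j^*$ is an injection that sends the root to $\varepsilon$ and children to children. There are constantly many indices for each $j$. Every $z\in R_j$ with $|z|\equiv\nu\pmod c$ gives a partial map $\iota_z\colon f\mapsto z\iota(f)$, defined where this node exists in the skeleton. For fixed $\lambda$, these maps have pairwise disjoint images. Indeed, two choices of $z$ of equal depth have disjoint subtrees. Otherwise their depths differ by at least $c$, which exceeds the height of $Y$.

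For a given $f\in Y$, a node $s$ has the form $\iota_z(f)$ iff $s\in R_j$, the word $s$ ends with $\iota(f)$, and $|s|-|\iota(f)|\equiv\nu\pmod c$. This depends only on the kind $\kappa$ of $s$. Whenever it holds, we put into $\mathcal W_j$ the axiom
$$\mathrm{Kd}_\kappa\sqsubseteq C_{\lambda,h(f)},\qquad\text{and, if $f$ has a parent $f^-$, also}\qquad e_\kappa\sqsubseteq e_{\lambda,h(f^-),h(f)} .$$
We also include $\mathcal D_\lambda$ and all axioms $r_\lambda\sqsubseteq t_j$.

For (L), take a pair in $R_j$ that is in position $(p,p')$ and whose meet has depth at least $c$. It equals $(\iota_z(u),\iota_z(v))$ for some $\lambda$ and $z$. For a trace $g$, the map $g\circ\iota_z$ is a placement of $Y$. Extend it to $F$. Lemma 2.17 then gives the required $t_j$-edge.

For (W), take a finite skeleton and an index $\lambda$. Since $h$ is injective on $Y$, we can complete the image of each $\iota_z$ with new elements to a $\lambda$-copy of $M_1$ in which $\iota_z(f)$ represents $h(f)$. Add one new $\lambda$-copy of $M_0$, and the $\mathit{aux}_\lambda$-edges into it. These copies are disjoint, and their union is $M_0\uplus l\cdot M_1$ for some $l$. This is a model of $\psi$, so $\mathcal D_\lambda$ holds. The displayed axioms hold by construction, and different devices share no symbols. Finally, let $N_j$ collect the new elements of all indices $(j,\nu,\iota)$, let $t_j$ be the union of their roles $r_\lambda$, and let $O_j$ be empty. ∎

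We turn to Datalog schemes. Although $U^+$ may be complicated, its endomorphisms leave only a few ways for it to fail Definition 2.3.

**Lemma 2.19.** Let $\Psi$ be a set of Datalog schemes that is not shallow. Then the edges of $U^+$ include all pairs $(w,\varepsilon)$, or all pairs $(\varepsilon,w)$, or all pairs in some position $(p,p')\ne(0,1)$.

*Proof.* The automorphisms of $U$ show that whether a pair is an edge of $U^+$ depends only on its position and on the depth of its meet. For a word $s$, let $\mathsf{cut}_s$ send each word $sw$ to $w$, and every other word to $\varepsilon$. This is an endomorphism of $U$, because $\varepsilon$ has a loop.

Consider the edges of $U^+$ outside $U$, and their positions $(p,p')$. Suppose that $p$ is unbounded. Take such an edge $(u,v)$ and an ancestor $s$ of $u$ strictly below the meet. Then $\mathsf{cut}_s$ sends $(u,v)$ to a pair $(w,\varepsilon)$, and by varying $s$ we obtain every length $|w|<p$. So all pairs $(w,\varepsilon)$ are edges. The case where $p'$ is unbounded is symmetric.

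If both are bounded, then some position other than $(0,1)$ occurs with arbitrarily deep meets. Applying $\mathsf{cut}_s$ for the ancestors $s$ of these meets gives every depth. ∎

**Lemma 2.20.** If $\Psi$ is a set of Datalog schemes that is not shallow, then there is a wiring.

*Proof.* For each scheme in $\Psi$, let $\mathcal W_j$ contain the instance with scope $S_j$ that renames all role names to $t_j$ and all concept names to $S_j$. With a fresh individual name $\mathtt o_j$, add
$$t_j(\mathtt o_j,\mathtt o_j),\qquad t_j(\mathtt o_j,\mathtt a),\qquad(O_j\sqcap S_j)(\mathtt o_j),\qquad S_j\sqsubseteq\exists t_j.S_j .$$
For the kinds $\kappa$ of nodes in $R_j$, add $\mathrm{Kd}_\kappa\sqsubseteq S_j$ and $e_\kappa\sqsubseteq t_j$. For (W), put $N_j=O_j=\{\mathtt o_j\}$, $S_j=R_j\cup N_j$ and $t_j=S_j\times S_j$. All instances hold, since every head atom is true on $S_j$.

In any model, the graph that $t_j$ induces on $S_j$ is closed under the flattened rules. Take a trace $g$ and nodes $u,v\in R_j$. Copy their ancestors into $U$, with the root of the skeleton becoming a child of $\varepsilon$. Map this copy by $g$, and map $\varepsilon$ to $\mathtt o_j$. By $S_j\sqsubseteq\exists t_j.S_j$, this extends to a homomorphism from $U$, and hence from $U^+$. The first two alternatives of Lemma 2.19 now give (G) with $\ell=1$ and $c=2$. The third gives (L) with $c=p+p'+2$. ∎

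### 2.8 Step VII: The dichotomy

Corollary 2.10 gives the upper bounds below. Lemma 2.13, together with Lemmas 2.18 and 2.20, gives the 2ExpTime lower bounds.

**Theorem 2.21.** Let $\Psi$ be any finite set of schemes, and consider $\mathcal{ALCH}(\Psi)$-KBs without role assertions.

1. If every scheme in $\Psi$ is forward, then CQ and UCQ entailment are ExpTime-complete.
2. Otherwise, CQ entailment and finite CQ entailment are 2ExpTime-hard, even for KBs whose only assertion is one concept assertion.

Given $\Psi$, it is decidable which case applies.

**Theorem 2.22.** Let $\Psi$ be a finite set of schemes, and consider $\mathcal{ALCH}(\Psi)$-KBs with arbitrary assertions.

1. Suppose that $\Psi$ consists of forest schemes. If all of them are forward, then finite and unrestricted (U)CQ entailment coincide and are ExpTime-complete. Otherwise both are 2ExpTime-hard.
2. Suppose that $\Psi$ consists of Datalog schemes. If $\Psi$ is shallow, then (U)CQ entailment is ExpTime-complete. Otherwise finite and unrestricted CQ entailment are 2ExpTime-hard.

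By the time hierarchy theorem, the two cases of each dichotomy exclude each other. This yields a converse to the main theorem of [Bed21] for universal axioms.

**Corollary 2.23.** Suppose that CQ entailment over $\mathcal{ALCH}(\Psi)$-KBs without role assertions is in ExpTime. Then, for every model $\mathcal I$ of such a KB, some forest model whose roots are the named elements has a name-preserving homomorphism to $\mathcal I$. In particular, the logic is locally forward on these KBs.

*Proof.* By Theorem 2.21, all schemes in $\Psi$ are forward. In the forest $\mathcal I^\omega$ from the proof of Lemma 2.6, keep the trees with named roots. ∎

For role chain axioms, the criterion can be read off the axiom.

**Corollary 2.24.** Let $\psi$ be the scheme $s_1\circ\dots\circ s_l\sqsubseteq r$, where each $s_i$ is a role name or an inverse role. Let the *height* of a prefix of the chain be its number of role names minus its number of inverse roles. With arbitrary assertions, CQ entailment in $\mathcal{ALCH}(\{\psi\})$ is ExpTime-complete if no prefix has negative height and the whole chain has height $1$. Otherwise it is 2ExpTime-hard.

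*Proof.* Suppose that the condition holds. A walk in $U$ that follows the chain from a non-root word $x$ stays in the subtree at $x$ and ends at a child of $x$. A walk from $\varepsilon$ is never deeper than the current height, so it ends at $\varepsilon$ or at a child of $\varepsilon$. Hence $U^+=U$.

Suppose that the condition fails. Follow the chain from any word $x$ longer than $l$, choosing an unvisited child at each forward step. The walk does not end at a child of $x$. So $\{\psi\}$ is not shallow. In both cases Theorem 2.22 applies. ∎

For example, $s\circ s^-\circ s\sqsubseteq r$ keeps querying in ExpTime, while $s\circ s'\sqsubseteq r$ and $s^-\circ s\circ s\sqsubseteq r$ do not.

Scopes are often unnecessary for the lower bound of Theorem 2.21. Suppose that adding an isolated, unlabelled element to a model of $\psi$ always gives a model. Then every scope in Lemma 2.18 can be the whole domain. This applies to all five non-forward schemes in the table, so one argument covers $\mathcal{ALCHI}$, $\mathcal{ALCH}_{\mathsf{Self}}$, $\mathcal{ALCHO}$, $\mathcal{SH}$ and $\mathcal{ALCH}$ with concept products. The argument uses role inclusions, and so it does not replace the known proofs for the corresponding logics without them.

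We give no upper bound on the hard side, where entailment can be undecidable. Example 2.4 and Theorem 2.22 show that forwardness is not the right criterion when arbitrary schemes are combined with role assertions. Whether a dichotomy holds in that generality remains open.
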